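# The Price of One Frequency per Job in GPU Demand Response with Small Bids and Power-Law DVFS

Claude

*Autonomous unpublished manuscript*

***Abstract*—A datacenter in demand response must respect an energy cap in every time slot. The GPU cloud auction of He, Ma and Huang does so through Dynamic Voltage and Frequency Scaling (DVFS), but it gives each job one frequency for its whole run, and so does its offline benchmark. This work determines how much social welfare can be gained by retuning in every slot. We assume small bids, no electricity bill, and power proportional to the γ-th power of an unrestricted speed. Under a constant cap, we find the worst-case ratio between the two optima exactly for every γ > 1. For cubic power it is about 1.569, or 1.373 if all jobs arrive together. When caps vary by a factor ρ, the ratio grows as $\gamma^{-\gamma}(\ln\rho)^{\gamma-1}$, and we find it exactly for jobs with a common window. Finally, on suitable fixed horizons, a posted-price auction that retunes has a smaller leading constant in its competitive ratio than any single-frequency online algorithm.**

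## I. Introduction

In Emergency Demand Response (EDR), the power grid limits the energy that a datacenter may draw in each time slot. GPU jobs can adapt through DVFS, since a slower job needs less energy for the same work. He, Ma and Huang [1] build an online auction on this trade-off. For each admitted job it selects a set of slots and one voltage/frequency setting, which is used in all of them. Its competitive ratio is measured against the best offline schedule of the same form.

One setting per job may seem harmless, because a constant speed minimizes a job's energy. However, EDR constrains slots separately. A job may do better by running slowly in congested slots and quickly elsewhere. With one frequency, it must either skip a congested slot or draw its usual power there. A competitive ratio whose benchmark shares this restriction cannot detect the loss.

We study the worst-case ratio between the optimal welfare with per-slot frequencies and that with one frequency per job. Throughout, bids are small, the electricity bill is ignored, and power is proportional to speed$^\gamma$ with no limits on speed. Our contributions are as follows.

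(i) For a constant cap, we determine the ratio exactly, both for arbitrary job windows and for a common arrival time (Theorem 1). For $\gamma=3$ and arbitrary windows, the largest possible gain from retuning is about 56.9%.

(ii) For caps within a factor $\rho$ of each other, we determine the ratio asymptotically as $\rho\to\infty$, and exactly when jobs share a window (Theorem 2). The ratio is unbounded, so even a clairvoyant single-frequency scheduler has no constant guarantee under arbitrary EDR signals.

(iii) We show that such losses multiply the loss from online decisions (Theorem 3). Let values per unit size vary by a factor $\theta\to\infty$, and take $\gamma=3$, a constant cap and a suitable fixed horizon. Against the per-slot optimum, every single-frequency online algorithm has competitive ratio at least $(1.37-o(1))\ln\theta$, while an auction that retunes achieves $(1+o(1))\ln\theta$.

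Sec. II reviews earlier work and Sec. III gives the model. Constant caps, varying caps and online auctions are treated in Secs. IV, V and VI. Sec. VII evaluates the bounds, and Sec. VIII concludes.

## II. Related Work

Online cloud auctions commonly use exponential prices, which go back to Awerbuch *et al.* [2]. Zhou *et al.* [3] apply them to jobs with deadlines, and He *et al.* [1] add DVFS. Zhang *et al.* [4] optimize the price function. Ekbatani *et al.* [5] obtain the optimal leading constant for jobs with heterogeneous rewards and durations. These studies compare online and offline schedules of one kind, whereas we compare two kinds of schedules. Sec. VI uses the pricing method of [2] and the rising-value adversary of online knapsack [6].

Constant speed is optimal for each job in the energy minimization model of Yao *et al.* [7]. Aupy *et al.* [8] compare speed variation models when minimizing total energy. Li *et al.* [9] build a serving system that reoptimizes GPU frequencies whenever the cap changes. We know of no earlier worst-case bound on the value of retuning under per-slot caps.

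Reading energy as a share of processors gives the power-law speedup model of Prasanna and Musicus [10]. Per-slot DVFS then corresponds to malleable jobs, and one frequency to preemptive moldable jobs. For makespan, each running task optimally keeps a constant fraction of the available processors [10], [11]. Hence there is no gap for a common window and a constant cap. Our theorems measure the gap when these conditions are dropped.

Three ingredients of our proofs have earlier sources. Sun *et al.* [12] assign non-uniform speeds to processors under a power budget, to hedge against unknown parallelism. The classical fact that a minimal interval cover has overlap at most two underlies the sharp maximal inequality of Grafakos and Montgomery-Smith [13], whose two-sided power function suggested our example. Lemma 1 is rounding with alteration in the style of Chekuri *et al.* [14].

## III. System Model

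### A. Jobs and energy caps

There are $T$ slots. Slot $t$ has an energy cap $C_t\in[1,\rho]$, the capacity that remains after the EDR reduction. Job $i$ has a value $B_i>0$, a workload $w_i$, and a window $W_i$ of consecutive slots from its arrival to its deadline. Jobs may be interrupted and resumed. Social welfare is the total value of completed jobs.

### B. Two ways to use DVFS

Each job has its own GPUs. At speed $v\ge0$, job $i$ uses energy $c_iv^\gamma$ in a slot, where $\gamma>1$ is fixed. Dynamic power with voltage proportional to frequency gives $\gamma=3$. The *size* of the job is $m_i=c_iw_i^\gamma$, and bids are *$\varepsilon$-small* if every $m_i\le\varepsilon$. We write $q=\gamma/(\gamma-1)$, so that $(q-1)\gamma=q$ and $q(\gamma-1)=\gamma$.

A *profile* is a probability vector $f$ on $W_i$. It performs a fraction $f_t$ of the work in slot $t$, using energy $m_if_t^\gamma$.

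- *Per-slot DVFS* allows every profile. The optimal welfare is $\mathrm{OPT}_d$.
- *Single-frequency DVFS*, as in [1], allows only profiles that are uniform on a nonempty set $S\subseteq W_i$. The optimal welfare is $\mathrm{OPT}_s$.

The *price of one frequency* is
$$\Gamma(\rho)=\lim_{\varepsilon\to0}\ \sup\ \mathrm{OPT}_d/\mathrm{OPT}_s ,$$
where the supremum is over all horizons and all instances with $\varepsilon$-small bids. We define $\Gamma_{\rm arr}(\rho)$ in the same way for jobs with a common arrival slot, and $\Gamma_{\rm win}(\rho)$ for jobs with a common window.

The model of [1] also allows frequency limits, other power terms and a linear electricity bill. Our upper bounds do not cover these. Our examples remain valid under any frequency limits wide enough for their per-slot schedules, and a linear bill becomes negligible when their values are scaled up.

## IV. The Price of One Frequency under a Constant Cap

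Sec. IV-A reduces the problem to assigning fixed speeds to machines. Sec. IV-B gives the assignment, and Sec. IV-C analyzes it and constructs a matching example. The lemmas allow general caps, for later use.

### A. Social Welfare Maximization Problem

The LP relaxation of single-frequency scheduling has variables $x_{iS}\ge0$:
$$\mathrm{LP}=\max\sum_{i,S}B_ix_{iS}\quad\text{s.t.}\quad\sum_i\sum_{S\ni t}\frac{m_i}{|S|^\gamma}x_{iS}\le C_t\ \ \forall t,\qquad\sum_Sx_{iS}\le1\ \ \forall i.$$
Write $p(S)=\sum_{t\in S}p_t$. The dual has variables $p_t,u_i\ge0$:
$$\min\sum_tC_tp_t+\sum_iu_i\quad\text{s.t.}\quad u_i+m_i\frac{p(S)}{|S|^\gamma}\ge B_i\quad\forall i,\ \emptyset\ne S\subseteq W_i.\tag{1}$$

**Lemma 1.** *For $\varepsilon$-small bids, $(1-3\varepsilon^{1/3})\,\mathrm{LP}\le\mathrm{OPT}_s\le\mathrm{LP}$.*

*Proof:* The second inequality is immediate. For the first, we may assume $\delta=\varepsilon^{1/3}<1/3$. Take an optimal $x$, and let each job independently draw $S$ with probability $(1-2\delta)x_{iS}$. Its *rate* is then $r=m_i/|S|^\gamma$. Keep the job if, in every $t\in S$, the other drawn jobs of rate at most $r$ use at most $(1-\delta)C_t$.

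That load has mean at most $(1-2\delta)C_t$ and variance at most $rC_t$. By Chebyshev's inequality, the job is dropped with probability at most $|S|r/\delta^2\le\delta$. In each slot, the test passed by the kept job of largest rate shows that the load is at most $(1-\delta)C_t+\varepsilon\le C_t$. The expected welfare is at least $(1-2\delta)(1-\delta)\mathrm{LP}$. □

**Lower bounds.** A *$G$-certificate* is an instance whose jobs all fit together under per-slot DVFS, along with prices $p$ that satisfy (1) for $u=0$ and have $\sum_iB_i\ge G\sum_tC_tp_t$. It implies $\mathrm{OPT}_d\ge G\cdot\mathrm{OPT}_s$. Replacing a job by $n$ copies of size $m_i/n$ and value $B_i/n$ preserves the certificate, so it applies to arbitrarily small bids.

For example, take $\gamma=3$ and two slots with cap 1. One job has window $\{1,2\}$, size $27/8$ and value $27/8$. Another has window $\{1\}$, size $7/8$ and value $49/8$. Both fit if the first uses the profile $(1/3,2/3)$. The prices $(7,1)$ give a $19/16$-certificate, using speeds that differ only by a factor of two.

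**Upper bounds.** Give weights $\alpha_i>0$ to some of the windows. Associate with $W_i$ a continuum of *machines* of mass $\alpha_i$, formally a rectangle $(0,\alpha_i)\times(0,1)$. These machines are available only during $W_i$. Let $A_t$ be the mass available in slot $t$. By Hölder's inequality, their total speed under the cap is at most $(A_t^{\gamma-1}C_t)^{1/\gamma}$.

A *speed assignment* $\mu$ gives each machine one speed for all time. For $G\ge1$, it is *$G$-efficient* if every slot has a set $X_t$ of available machines with
$$\int_{X_t}\mu^\gamma\le C_t,\qquad\int_{X_t}\mu\ge\big(A_t^{\gamma-1}C_t/G\big)^{1/\gamma}.\tag{2}$$
We call these integrals the *power* and the *throughput* of $X_t$.

**Lemma 2.** *If every weighted subfamily of an instance's windows has a $G$-efficient speed assignment, then $\mathrm{OPT}_d\le G\cdot\mathrm{LP}$.*

*Proof:* Let $(p,u)$ be optimal for (1), and put $\sigma_i=\min_Sp(S)/|S|^\gamma$ over nonempty $S\subseteq W_i$. Fix an optimal per-slot schedule with profiles $f_i$. Let $J$ be its accepted jobs with $\sigma_i>0$, and let $V=\sum_{i\in J}m_i\sigma_i$. By (1), $\mathrm{OPT}_d\le\sum_iu_i+V$. It suffices to show $V\le G\sum_tC_tp_t$.

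Use the weights $\alpha_i=m_i\sigma_i^q$ for $i\in J$. Hölder's inequality in each slot, followed by (2), gives
$$V=\sum_t\sum_{i\in J}m_i\sigma_if_{it}\le\sum_tC_t^{1/\gamma}A_t^{1/q}\le G^{1/\gamma}\sum_t\int_{X_t}\mu.$$
For a machine $\omega$ of job $i$, put $S_\omega=\{t:\omega\in X_t\}\subseteq W_i$. Then $|S_\omega|\le(p(S_\omega)/\sigma_i)^{1/\gamma}$. A second use of Hölder's inequality gives
$$\sum_t\int_{X_t}\mu=\int\mu|S_\omega|\le\Big(\int\mu^\gamma p(S_\omega)\Big)^{1/\gamma}\Big(\sum_{i\in J}\alpha_i\sigma_i^{1-q}\Big)^{1/q}\le\Big(\sum_tC_tp_t\Big)^{1/\gamma}V^{1/q}.$$
Combining the two displays proves the claim. □

### B. Speed Assignment Algorithm

A slot with many available machines prefers slow ones, and a slot with few prefers fast ones. Algorithm 1 stacks the machines into levels and makes the higher levels slower.

**Algorithm 1** Levels and speeds

**Input:** windows $W_i$, weights $\alpha_i$, a parameter $z>0$.

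1. Set $H=0$. All machines are unplaced.
2. While some window has unplaced mass:
   - Among such windows, choose an inclusion-minimal family $F$ that covers their union.
   - Let $\Delta$ be the least unplaced mass of a window in $F$.
   - For each window in $F$, place mass $\Delta$ uniformly on the levels $(H,H+\Delta)$. Then increase $H$ by $\Delta$.
3. Give each machine at level $h$ the speed $(qzh)^{-1/\gamma}$.

We let a machine's level depend only on its first coordinate. Each round exhausts a window, so the algorithm terminates.

**Lemma 3.** *For each slot $t$ there is $H_t\ge0$ such that the levels of its available machines have density 1 or 2 on $(0,H_t)$, and density 0 beyond. With a common arrival slot, the density on $(0,H_t)$ is 1.*

*Proof:* Among three intervals through one slot, one is covered by the other two. By minimality, a slot therefore lies in at most two members of $F$. The union covered by $F$ can only shrink, so the rounds that cover $t$ form an initial run. With a common arrival slot, $F$ is a single window. □

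### C. Theoretical Analysis

For $a\in[0,1]$ and $z>0$, let $\ell(a,z)$ be the largest measure of a set $Y\subseteq[-a,1]$ with $\int_Ydx/|x|\le z$. The best set consists of all points with $|x|$ above a threshold, so
$$\ell(a,z)=\begin{cases}1-e^{-z},&a\le e^{-z},\\ 1+a-2\sqrt a\,e^{-z/2},&a\ge e^{-z}.\end{cases}$$
Both bounds are expressed through the function
$$R(a,z)=\Big(\frac{1+a^q}{q}\Big)^{\gamma-1}\frac{z}{\ell(a,z)^\gamma}.$$

**Lemma 4.** *Algorithm 1 is $G$-efficient for $G=\max\{R(a,\zeta):0\le a\le1,\ z\le\zeta\le\rho z\}$. With a common arrival slot, the maximum can be restricted to $a=0$.*

*Proof:* Fix a slot with $H_t>0$, and put $\zeta=C_tz$. Substitute $h=H_tx^q$ for $x\in(0,1)$, and let $n(x)\in\{1,2\}$ be the density from Lemma 3. Then
$$\mu^\gamma\,dh=\frac{dx}{zx},\qquad\mu\,dh=(qH_t)^{1/q}z^{-1/\gamma}\,dx,\qquad A_t=H_tM,$$
where $M=\int_0^1n(x)\,qx^{q-1}dx$. Choose $x_0$ with $\int_{x_0}^1n(x)\,dx/x=\zeta$, and let $X_t$ be the available machines with $x>x_0$. Their power is $C_t$. With $L=\int_{x_0}^1n(x)\,dx$,
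$$\frac{A_t^{\gamma-1}C_t}{(\int_{X_t}\mu)^\gamma}=\Big(\frac Mq\Big)^{\gamma-1}\frac{\zeta}{L^\gamma}.\tag{3}$$
If $n\equiv1$, this equals $R(0,\zeta)$.

In general we rearrange $n$. For a density $n'$ on $(0,\infty)$, define
$$\Lambda(n')=x_0\zeta+\int_0^\infty n'(x)\,(1-x_0/x)_+\,dx,$$
so that $\Lambda(n)=L$. Measure mass by $qx^{q-1}dx$. A unit of mass at $x$ contributes $(x-x_0)_+/(qx^q)$ to $\Lambda$. This quantity is nondecreasing up to $x=\gamma x_0$ and decreasing afterwards. Hence the following two steps preserve $M$ and do not increase $\Lambda$.

1. If $\gamma x_0<1$, remove the excess $n-1$ on $(\gamma x_0,1)$, and place the same mass with density 1 on an interval $(1,b)$. Otherwise set $b=1$.
2. The remaining excess has density at most 1 and lies in $(0,\min\{\gamma x_0,1\})$. Move it left to fill an interval $(0,ab)$ with density 1.

The result is $n'=\mathbf 1_{(0,b)}+\mathbf 1_{(0,ab)}$ with $a\le1$, so $M=b^q(1+a^q)$. Every $Y\subseteq[-ab,b]$ with $\int_Ydx/|x|\le\zeta$ satisfies
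$$|Y|\le x_0\zeta+\int_Y(1-x_0/|x|)\,dx\le\Lambda(n')\le L.$$
Thus $L\ge b\,\ell(a,\zeta)$. The powers of $b$ cancel in (3), which is therefore at most $R(a,\zeta)$. □

The next lemma shows that the rearranged densities correspond to actual instances.

**Lemma 5.** *For every $a\in[0,1)$ and $G<\inf_zR(a,z)$, there is a $G$-certificate with all caps equal to 1. For $a=0$, its jobs have a common arrival slot.*

*Proof:* First let $a>0$. Label consecutive slots $-N,\dots,-2,2,\dots,N$, and set $p_t=\ln\frac{|t|}{|t|-1}$. The prices sum to $2\ln N$. For $b=2,\dots,N$, create one job with window $W_b=\{t:-ab\le t\le b\}$ and one with the mirror-image window. Put
$$Z_b=\sum_{t\in W_b}|t|^{q-1},\qquad\sigma=\inf_z\frac{z}{\ell(a,z)^\gamma}.$$
Both jobs have size and value
$$m_b=Z_b^\gamma\,\frac{b^{-q}-(b+1)^{-q}}{1+a^q},\qquad B_b=\frac{\sigma m_b}{b^\gamma}.$$

*(Feasibility)* Use the profiles $f_t=|t|^{q-1}/Z_b$. A slot $t>0$ serves the original jobs with $b\ge t$ and the mirrored jobs with $b\ge t/a$. The sums telescope, so its load is at most $t^q\,(t^{-q}+(t/a)^{-q})/(1+a^q)=1$. Negative slots are symmetric.

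*(Prices)* Identify slot $t>0$ with $[t-1,t]$, and slot $t<0$ with $[t,t+1]$. A set $S\subseteq W_b$ becomes a subset of $[-ab,b]$ of measure $|S|$, on which $\int dx/|x|=p(S)$. Hence $|S|\le b\,\ell(a,p(S))$. This gives $p(S)/|S|^\gamma\ge\sigma/b^\gamma$, which is (1) with $u=0$.

*(Value)* As $b\to\infty$, we have $Z_b\sim(1+a^q)b^q/q$ and $b^{-q}-(b+1)^{-q}\sim qb^{-q-1}$. Since $q\gamma=q+\gamma$, it follows that $bB_b\to\inf_zR(a,z)$. The total value divided by $2\ln N$ has the same limit.

For $a=0$, keep only the positive slots and the original jobs. The same calculations apply. □

It remains to show that $R$ has a saddle point. For $s>0$, let $y(s)=\sinh(\gamma s)/\sinh s$.

**Lemma 6.** *The equation*
$$y(s)\cosh((\gamma-1)s)=1+\gamma\ln y(s)\tag{4}$$
*has a unique positive root $s$. Put $a^*=e^{-2(\gamma-1)s}$ and $z^*=2\ln y(s)$. Then $R(a,z^*)\le\Gamma^*\le R(a^*,z)$ for all $a$ and $z$, where*
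$$\Gamma^*=\frac{\sinh\gamma s}{\gamma\sinh s}\left(\frac{(\gamma-1)\sinh\gamma s}{\gamma\sinh((\gamma-1)s)}\right)^{\gamma-1}.\tag{5}$$

*Proof:* Since $x\coth x$ is increasing, $y$ increases strictly from $\gamma$ to $\infty$. Also $y(s)>e^{(\gamma-1)s}$. The left side of (4) minus the right side tends to $\gamma-1-\gamma\ln\gamma<0$ as $s\to0$, and to $\infty$ as $s\to\infty$. So a root exists. Fix one, write $a=e^{-2\tau}$, and let $\tau^*=(\gamma-1)s<z^*/2$.

*(Minimum in $z$)* Let $g=\ell/\partial_z\ell$. The derivative $\partial_zR$ has the sign of $g(z)/z-\gamma$. The function $g$ is continuous, with
$$g(z)=e^z-1\ \ (z\le2\tau),\qquad g(z)=2(e^{z/2}\cosh\tau-1)\ \ (z\ge2\tau).$$
On the first piece, $g(z)/z$ increases strictly. On the second, $zg'-g$ increases strictly from $2e^\tau(\tau\cosh\tau-\sinh\tau)\ge0$, so $g(z)/z$ again increases strictly. A stationary point is therefore the unique global minimizer. For $\tau=\tau^*$, (4) says precisely that $g(z^*)=\gamma z^*$.

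*(Maximum in $a$)* For $a\le e^{-z}$, $R$ increases with $a$. For $0\le\tau\le z/2$,
$$R=q^{1-\gamma}z\,\frac{(2\cosh q\tau)^{\gamma-1}}{(2\cosh\tau-2e^{-z/2})^\gamma}.\tag{6}$$
For $\tau>0$, the derivative of (6) in $\tau$ has the sign of
$$\cosh\tau-\sinh\tau\coth q\tau-e^{-z/2}=\frac1{y(\tau/(\gamma-1))}-e^{-z/2}.\tag{7}$$
This decreases in $\tau$, and for $z=z^*$ it vanishes at $\tau^*$. So $a^*$ maximizes $R(\cdot,z^*)$.

*(Value)* By (4), $z^*=(2y/\gamma)(\cosh\tau^*-1/y)$, where $y=y(s)$. By (7), $\cosh\tau^*-1/y=\sinh\tau^*\coth q\tau^*$. Substituting both into (6) gives (5).

*(Uniqueness)* Two roots give saddle points $(a_1,z_1)$ and $(a_2,z_2)$. Then $(a_1,z_2)$ is also a saddle point, so $z_1=z_2$. As $y$ is injective, the roots coincide. □

**Theorem 1.** *In the power-law model with small bids and a constant cap, for every $\gamma>1$,*
$$\Gamma(1)=\Gamma^*,\qquad\Gamma_{\rm arr}(1)=\Big(1-\frac1\gamma\Big)^{\gamma-1}\min_{z>0}\frac{z}{(1-e^{-z})^\gamma}.$$

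*Proof:* Lemmas 1, 2 and 4 give $\Gamma(1)\le\max_aR(a,z^*)$. Lemma 5 gives $\Gamma(1)\ge\min_zR(a^*,z)$. Both bounds equal $\Gamma^*$ by Lemma 6. With a common arrival slot, both bounds are $\min_zR(0,z)$. □

The examples also have a meaning for energy shedding. Their jobs fit under cap 1 with retuning, while (1) shows that serving all of them with single frequencies needs a cap of at least $G$. For $\gamma=3$, retuning can thus cut the required cap by 36% without dropping a job.

## V. The Price of One Frequency under Varying Caps

When caps vary, a machine's level no longer determines a good speed for it. We therefore use its second coordinate to give it a *label* $\kappa$, independent of its level, and spread the labels evenly on a logarithmic scale. Put $\xi=\gamma^{-1/(\gamma-1)}<1$, so that $\xi^\gamma=\xi/\gamma$.

**Theorem 2.** *In the power-law model with small bids, for all $\gamma>1$ and $\rho\ge1$,*
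$$(1+\xi^\gamma\ln\rho)^{\gamma-1}=\Gamma_{\rm win}(\rho)\le\Gamma(\rho)\le\big(8q+\xi^\gamma\ln(2\rho)\big)^{\gamma-1}.$$
*In particular, $\Gamma(\rho)\sim\gamma^{-\gamma}(\ln\rho)^{\gamma-1}$ for fixed $\gamma$ as $\rho\to\infty$.*

*Proof:* Let $K=1+\xi^\gamma\ln\rho$.

*(Example)* Define $\phi(x)=\min\{\rho^{1/\gamma},\max\{1,\xi/x\}\}$. Take $N$ slots with
$$C_t=\phi(t/N)^\gamma,\qquad p_t=(t/N)^\gamma-((t-1)/N)^\gamma.$$
One job has all slots as its window, size $m=(\sum_t\phi(t/N))^\gamma$ and value $m/N^\gamma$. It fits with $f_t\propto\phi(t/N)$. The prices increase with $t$, so $p(S)\ge(|S|/N)^\gamma$, and (1) holds with $u=0$. As $N\to\infty$, the value tends to $(\int_0^1\phi)^\gamma=K^\gamma$, and $\sum_tC_tp_t$ tends to $\int_0^1\gamma x^{\gamma-1}\phi^\gamma dx=K$. This gives a $G$-certificate for every $G<K^{\gamma-1}$.

By Lemmas 1 and 2, the upper bounds follow from efficient speed assignments, which we now construct.

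*(Common window)* Let $A$ be the total mass of machines. Let $\nu$ consist of a unit atom at 1 and the density $\xi/\kappa$ on $[1/\xi,\rho^{1/\gamma}/\xi]$. Its mass is $K$. Distribute labels by $\nu/K$, and give label $\kappa$ the speed $\kappa(K/A)^{1/\gamma}$. In slot $t$ of the window, switch on all labels up to $C_t^{1/\gamma}/\xi$. The power is $1+(C_t-1)=C_t$, and the throughput is $(A/K)^{1/q}C_t^{1/\gamma}$. The assignment is $K^{\gamma-1}$-efficient.

*(Arbitrary windows)* Put $\kappa_0=2^{-1/\gamma}/\xi$ and $\kappa_1=\rho^{1/\gamma}/\xi$. Now let $\nu$ consist of an atom of mass $8q$ at $4^{-1/\gamma}$ and the density $\xi/\kappa$ on $[\kappa_0,\kappa_1]$. Its mass is $K'=8q+\xi^\gamma\ln(2\rho)$. Take levels $h$ from Algorithm 1, distribute labels by $\nu/K'$, and assign the speed $\kappa(K'/h)^{1/\gamma}$.

Fix a slot with $H_t>0$. Put $x=h/H_t$ and $v=\kappa x^{-1/\gamma}$. Let $n(x)$ be the density from Lemma 3, and let $M=\int_0^1n=A_t/H_t\in[1,2]$. With integrals taken against $n(x)\,dx\,d\nu(\kappa)$, condition (2) for $G=(K')^{\gamma-1}$ becomes
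$$\int_{X_t}v^\gamma\le C_t,\qquad\int_{X_t}v\ge M^{1/q}C_t^{1/\gamma}.\tag{8}$$

Suppose first that $\nu$ had density $\xi/\kappa$ on all of $(0,\infty)$. The machines with $v\le\bar v=(C_t/M)^{1/\gamma}/\xi$ would then satisfy (8) with equality. Since $\kappa\le v$ and $\kappa_0\le\bar v\le\kappa_1$, no label above $\kappa_1$ would be used. It remains to replace the labels below $\kappa_0$.

Let $\psi(x)=\min\{\bar v,\kappa_0x^{-1/\gamma}\}\ge\kappa_0$. Those labels contribute
$$Q=\xi\int_0^1n\psi\le2q\cdot2^{-1/\gamma}$$
to the second integral in (8). They contribute $\xi^\gamma\int_0^1n\psi^\gamma\ge(\xi\kappa_0)^{\gamma-1}Q$ to the first.

The machines of the atom with $x>1/2$ have $4^{-1/\gamma}\le v\le2^{-1/\gamma}=\xi\kappa_0$. Together they can contribute at least $4q\cdot4^{-1/\gamma}\ge Q$ to the second integral. Choose a subset of them that contributes exactly $Q$. It contributes at most $(\xi\kappa_0)^{\gamma-1}Q$ to the first integral, so (8) holds after the replacement. □

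## VI. Online Auction with Per-Slot DVFS

### A. Algorithm

Bids now arrive one by one, and each must be rejected or irrevocably scheduled on arrival. The caps are known, and $1\le B_i/m_i\le\theta$ for a known $\theta$. For fixed $T$, this $\theta$ agrees with the value spread $\mathcal U/\mathcal L$ of [1] up to a constant factor. Competitive ratios are measured against $\mathrm{OPT}_d$.

By Hölder's inequality, the cheapest profile on a set $S$ at prices $p$ is $f_t\propto p_t^{1-q}$. It costs $m_i\pi(S)$, where $\pi(S)=(\sum_{t\in S}p_t^{1-q})^{1-\gamma}$ and $\pi(\emptyset)=\infty$.

**Algorithm 2** Posted prices with retuning

1. Set $\lambda=\ln\theta$, $\varepsilon=\lambda^{-2}$ and $c=\ln(\theta\lambda^3)/(1-\varepsilon)$.
2. If a fraction $e_t$ of $C_t$ is in use, slot $t$ has price $p_t=\lambda^{-2}\exp(ce_t)$. It is *open* if $e_t\le1-\varepsilon$.
3. When job $i$ arrives, let $S$ be the open slots of $W_i$. If $m_i\pi(S)\le B_i$, run the cheapest profile on $S$ and charge $m_i\pi(S)$. Otherwise reject the job.

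### B. Analysis

**Theorem 3.** *Consider the power-law model with fixed $\gamma$ and $\rho$.*

*(a) For fixed $T$ and $\theta\to\infty$, Algorithm 2 is feasible, truthful in bid values, and $(1+o(1))\ln\theta$-competitive on $(\ln\theta)^{-2}$-small bids.*

*(b) For every $G<\max\{\Gamma_{\rm arr}(1),\Gamma_{\rm win}(\rho)\}$, there are a horizon, caps in $[1,\rho]$ and a constant $\theta_0$ with the following property. For all $\theta\ge\theta_0$, every randomized single-frequency online algorithm has competitive ratio at least $G(1+\ln(\theta/\theta_0))$, however small the bids are.*

*Proof:* (a) A job uses only open slots and adds at most $\varepsilon$ to each, so the caps hold. Its quoted price does not depend on $B_i$, which gives truthfulness.

Let $u_i$ be the utility of job $i$, and let $r_i=(B_i-u_i)/m_i\le\min\{\theta,\pi(S)\}$. Prices only rise, and closed slots have price at least $\theta\lambda$. The final prices $\hat p$ therefore satisfy
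$$\sum_{t\in W_i}\hat p_t^{\,1-q}\le r_i^{1-q}\,(1+T\lambda^{1-q}).$$
So every profile of job $i$ costs at least $(1-o(1))(B_i-u_i)$ at the final prices. Summing over an optimal schedule gives
$$\mathrm{OPT}_d\le\sum_iu_i+(1+o(1))\sum_tC_t\hat p_t.$$
An accepted job raises $\sum_tC_tp_t$ by at most $c\exp(c\varepsilon)=(1+o(1))\lambda$ times its payment. The welfare $\mathrm{ALG}$ is the sum of utilities and payments, so
$$\mathrm{OPT}_d\le(1+o(1))\,(\lambda\cdot\mathrm{ALG}+T\rho\lambda^{-2}).$$
If the total size of all jobs is at most $1/\lambda$, then for large $\theta$ all slots stay open with prices below 1, and every job is accepted. Otherwise some set of jobs has total size in $(1/\lambda,1]$. These jobs fit together, so $\mathrm{OPT}_d\ge1/\lambda$, and the additive term is $o(\mathrm{OPT}_d)$.

(b) Lemma 5 or the example in Theorem 2 gives a $G$-certificate with a common arrival slot. Split its jobs as finely as required. Scale values and prices so that $\min_iB_i/m_i=1$. Let $\theta_0=\max_iB_i/m_i$ and $V=\sum_iB_i$.

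In the arrival slot, release copies $j=0,\dots,n$ of the job set in order. Copy $j$ has its values multiplied by $\lambda_j=(\theta/\theta_0)^{j/n}$. Stop at random, so that copy $j$ is released with probability $1/\lambda_j$.

Fix a deterministic algorithm, and let $V_j$ be the value it accepts from copy $j$, before multiplication. Its expected welfare is $\sum_jV_j$. By (1) and feasibility on the full sequence, this is at most $\sum_tC_tp_t\le V/G$. Averaging extends the bound to randomized algorithms.

The per-slot optimum can accept all of the last released copy. Its expectation is at least $V(1+n(1-1/\lambda_1))$, which tends to $V(1+\ln(\theta/\theta_0))$ as $n\to\infty$. □

## VII. Numerical Results

Table I evaluates Theorems 1 and 2 to three decimals.

TABLE I: The price of one frequency

| $\gamma$ | $\Gamma(1)$ | $\Gamma_{\rm arr}(1)$ | $\Gamma_{\rm win}(4/3)$ | $\Gamma_{\rm win}(2)$ | $\Gamma_{\rm win}(10)$ |
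|---|---|---|---|---|---|
| 2 | 1.339 | 1.228 | 1.072 | 1.173 | 1.576 |
| 3 | 1.569 | 1.373 | 1.114 | 1.285 | 2.083 |

For moderate shedding, Lemma 4 is much sharper than the upper bound of Theorem 2. Take $\gamma=3$ and cuts of at most 25% per slot, so that $\rho=4/3$. For $y=e^{\zeta/2}\ge3$, (6) and (7) give
$$\max_aR(a,\zeta)=\frac{4\zeta y^3}{9(y-2)(y+1)^2}.$$
Its derivative has the sign of $y^2-y-2-6\ln y$, which is increasing for $y\ge3$. The maximum over $\zeta\in[2.28,3.04]$ is therefore at an endpoint, and both endpoint values are below 1.62. Hence $1.56<\Gamma(4/3)<1.62$.

## VIII. Conclusion

Under per-slot energy caps, one frequency per job costs welfare that no admission or pricing rule can recover. For small bids and power-law DVFS, we determined this cost exactly under a constant cap and for a common window, and asymptotically under deep shedding. The upper bounds reduce scheduling to the choice of fixed speeds for machines with availability windows. The exact value of $\Gamma(\rho)$ for $\rho>1$ remains open, as do sharp bounds with frequency limits or static power.
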